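# A Direct Proof of the Proximal Error Bound for Conic Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, He, and Lin proved that a conic inequality in Hilbert spaces with closed epigraph has a local error bound when its proximal subgradients at nearby infeasible points have norm at least $\eta>0$. We give a short, self-contained proof of this theorem, based on one Cauchy sequence and one elementary inequality for the norm. On the same ball, the constant $2+2/\eta$ is replaced by the optimal constant $1/\eta$.

## 1. Introduction

For a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space, the inequality

$$f(x)\le 0 \tag{IE}$$

is usually tested through the residual $[f(x)]_+=\max\{f(x),0\}$, although the quantity of interest is the distance to the solution set $S_f$. A local error bound at $a\in S_f$ controls the distance by the residual: for some $\tau,\delta>0$,

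$$d(x,S_f)\le\tau[f(x)]_+\qquad\forall x\in B(a,\delta). \tag{1}$$

Such estimates go back to Hoffman [1]. For locally Lipschitz $f$, Ioffe [2] obtained (1) from a positive lower bound on the norms of the subgradients at infeasible points near $a$. Versions for lower semicontinuous functions, including versions with proximal subgradients in Hilbert spaces, can be found in [3, Chapter 3] and [4]. For broader accounts, see [5–7].

Now let $Y$ be a second space, ordered by a closed convex cone $K$. Given $b\in Y$ and $\Phi:X\to Y^\bullet:=Y\cup\{\infty\}$, the conic inequality

$$\Phi(x)\le_K b \tag{CIE}$$

asks that $b\in\Phi(x)+K$. We write $S$ for its solution set. The analogue of (1) is

$$d(x,S)\le\tau\, d(b,\Phi(x)+K)\qquad\forall x\in B(a,\delta). \tag{2}$$

Zheng and Ng [8] carried Ioffe's criterion over to (CIE) in Asplund spaces, using Fréchet normals to the epigraph, which is assumed closed. Zhu, He, and Lin [9] showed that in Hilbert spaces it suffices to test proximal normals. Their proof combines a quantitative Borwein–Preiss principle, a proximal sum rule, and a differentiability theorem for distance functions. The other standard route to criteria of this kind combines Ekeland's principle with a fuzzy sum rule [6, 7].

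The purpose of this paper is to prove the theorem of [9] without quoting any of these results. We minimize the residual over the epigraph while adding smoothed distance functions of total weight one. These functions grow linearly, so the minimizer lies within a multiple of the initial residual from the starting point. Their slopes are less than one, so an infeasible minimizer near $a$ would carry a proximal subgradient smaller than the hypothesis allows.

The successive addition of penalties is the idea of Borwein and Preiss [10]. Li and Shi [11] extended it to general gauge functions, and Kruger, Plubtieng, and Seangwattana [12, Section 4] suggested applying that extension to error bounds. Smooth perturbations with bounded slope are familiar from [13]. Working in $X\times Y$ with a small weight on $Y$ is also a standard device [5, 6]. Our contribution is the choice of a penalty for which the iteration, written out in a few lines, yields the error bound directly.

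## 2. Preliminaries

Unless otherwise stated, $X$ and $Y$ are real Hilbert spaces identified with their duals, and $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. Balls $B(a,r)$ are open, and the distance to the empty set is $+\infty$. We put $\Phi(x)+K=\emptyset$ when $\Phi(x)=\infty$. The $K$-epigraph of $\Phi$ is

$$E:=\{(x,y)\in X\times Y: y\in\Phi(x)+K\}.$$

Thus $x\in S$ exactly when $(x,b)\in E$.

For $w\in E$, the proximal normal cone $N_P(E,w)$ consists of the vectors $\zeta$ such that, for some $\sigma>0$,

$$\langle\zeta,z-w\rangle\le\sigma\|z-w\|^2\qquad\forall z\in E. \tag{3}$$

Requiring (3) only for $z$ near $w$ gives the same cone, by the Cauchy–Schwarz inequality. Let $K^+=\{y^*:\langle y^*,k\rangle\ge0\ \forall k\in K\}$. As in [9], the proximal subdifferential of $\Phi$ at $x$ is

$$\partial_K^P\Phi(x):=\{x^*: (x^*,-y^*)\in N_P(E,(x,\Phi(x)))\text{ for some }y^*\in K^+,\ \|y^*\|=1\}.$$

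It is empty when $\Phi(x)=\infty$.

Two elementary facts are needed. The first, which also appears in the argument of [9], converts normals into subgradients.

**Lemma 1.** *If $(u,v)\in E$, $-(u^*,v^*)\in N_P(E,(u,v))$, and $v^*\ne0$, then $-u^*/\|v^*\|\in\partial_K^P\Phi(u)$.*

*Proof.* Since $v-\Phi(u)\in K$, translation by $(0,v-\Phi(u))$ maps $E$ into itself, and it sends $(u,\Phi(u))$ to $(u,v)$. Hence (3) for $\zeta=-(u^*,v^*)$ also holds at $w=(u,\Phi(u))$. Taking there $z=(u,\Phi(u)+tk)$ with $k\in K$ and $t\downarrow0$ gives $\langle v^*,k\rangle\ge0$. So $v^*\in K^+$, and it remains to divide $\zeta$ by $\|v^*\|$. $\square$

**Lemma 2.** *For vectors $s\neq0$ and $t$ in a Hilbert space,*

$$\|s+t\|\le\|s\|+\frac{\langle s,t\rangle}{\|s\|}+\frac{\|t\|^2}{2\|s\|}.$$

*Proof.* Expand the last square in $2\|s\|\,\|s+t\|\le\|s\|^2+\|s+t\|^2$. $\square$

## 3. Main Results

The main result of Zhu, He, and Lin [9, Theorem 6] reads as follows.

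**Theorem I.** *Let $X,Y$ be Hilbert spaces, let $K\subset Y$ be a closed convex cone, and let $\Phi:X\to Y^\bullet$ have closed $K$-epigraph. Suppose that $a\in S$ and $\eta,r>0$ satisfy*

$$d(0,\partial_K^P\Phi(x))\ge\eta\qquad\forall x\in B(a,r)\setminus S. \tag{4}$$

*Then (2) holds with $\tau=2+2/\eta$ and $\delta=r/2$.*

We prove it with a smaller constant.

**Theorem 3.** *Under the hypotheses of Theorem I,*

$$d(x,S)\le\frac1\eta\, d(b,\Phi(x)+K)\qquad\forall x\in B(a,r/2). \tag{5}$$

*Proof.* It suffices to show that $d(x_0,S)\le\|y_0-b\|/\eta$ whenever $z_0=(x_0,y_0)\in E$ and $x_0\in B(a,r/2)$. Fix $\varepsilon\in(0,1)$ and put

$$\tau=\frac1\eta+\varepsilon,\qquad c_k=(1-\varepsilon)\varepsilon^k,\qquad \varphi(x,y)=\sqrt{\|x\|^2+\varepsilon^2\|y\|^2+\varepsilon^2}-\varepsilon .$$

Then $\sum_{k\ge0}c_k=1$. The function $\varphi$ is continuous and nonnegative, $\varphi(0)=0$, and $\varphi(z)\to0$ forces $z\to0$.

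*Step 1: a minimizer.* For $z=(x,y)$ and $n\ge0$, let

$$h_n(z)=\tau\|y-b\|+\sum_{0\le k<n}c_k\,\varphi(z-z_k),$$

where the points $z_n=(x_n,y_n)\in E$, $n\ge1$, are chosen successively so that

$$h_n(z_n)\le h_{n-1}(z_{n-1}),\qquad h_n(z_n)\le\inf_E h_n+c_n^2. \tag{6}$$

This is possible because $h_n\ge0$ and $h_n(z_{n-1})=h_{n-1}(z_{n-1})$. For $m>n\ge1$, (6) gives

$$h_n(z_m)+c_n\varphi(z_m-z_n)\le h_m(z_m)\le h_n(z_n)\le h_n(z_m)+c_n^2. \tag{7}$$

Hence $\varphi(z_m-z_n)\le c_n$. The sequence $(z_n)$ is therefore Cauchy and converges to some $w=(u,v)\in E$.

Letting $m\to\infty$ in (7) gives $h_n(w)\le h_n(z_n)$. The function $h:=\lim_n h_n$ is finite because $(z_k)$ is bounded, and letting $n\to\infty$ in (6) now yields

$$h(w)\le\tau\|y_0-b\|,\qquad h(w)\le h(z)\quad\forall z\in E. \tag{8}$$

*Step 2: $u\notin B(a,r)\setminus S$.* Suppose that $u\in B(a,r)\setminus S$. Then $v\ne b$, since $(u,v)\in E$. Let $\rho_k=\varphi(w-z_k)+\varepsilon$, which is the norm of $(u-x_k,\ \varepsilon(v-y_k),\ \varepsilon)$ in $X\times Y\times\mathbb R$. Applying Lemma 2 with $s=v-b$, and then with $s$ equal to this vector, we obtain

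$$\begin{aligned}
\|y-b\|-\|v-b\|&\le\frac{\langle v-b,\,y-v\rangle}{\|v-b\|}+\frac{\|z-w\|^2}{2\|v-b\|},\\
\varphi(z-z_k)-\varphi(w-z_k)&\le\frac{\langle u-x_k,\,x-u\rangle+\varepsilon^2\langle v-y_k,\,y-v\rangle}{\rho_k}+\frac{\|z-w\|^2}{2\varepsilon}.
\end{aligned}\tag{9}$$

Add these inequalities with weights $\tau$ and $c_k$. By (8),

$$0\le h(z)-h(w)\le\langle(u^*,v^*),z-w\rangle+\sigma\|z-w\|^2\qquad\forall z\in E,$$

where $\sigma=\tau/(2\|v-b\|)+1/(2\varepsilon)$ and

$$u^*=\sum_{k\ge0}c_k\frac{u-x_k}{\rho_k},\qquad v^*=\tau\frac{v-b}{\|v-b\|}+\varepsilon\sum_{k\ge0}c_k\frac{\varepsilon(v-y_k)}{\rho_k}.$$

Thus $-(u^*,v^*)\in N_P(E,w)$. In both series, the vector multiplying $c_k$ has norm less than $1$. So the series converge, $\|u^*\|<1$, and $\|v^*\|\ge\tau-\varepsilon=1/\eta$. Lemma 1 gives an element of $\partial_K^P\Phi(u)$ of norm $\|u^*\|/\|v^*\|<\eta$, contrary to (4).

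*Step 3: the estimate.* By Step 2, either $u\in S$, or $\|u-a\|\ge r$ and hence $\|u-x_0\|>r/2>\|x_0-a\|$. In both cases $d(x_0,S)\le\|u-x_0\|$. Since $c_0\varphi(w-z_0)\le h(w)$, (8) gives

$$d(x_0,S)\le\|u-x_0\|\le\varphi(w-z_0)+\varepsilon\le\frac{1/\eta+\varepsilon}{1-\varepsilon}\,\|y_0-b\|+\varepsilon .$$

Letting $\varepsilon\downarrow0$ finishes the proof. $\square$

Applying Theorem 3 with arbitrarily large $r$ sharpens the global estimate [9, Corollary 7] in the same way.

**Corollary 4.** *Let $X,Y,K,\Phi$ be as in Theorem I, with $S\neq\emptyset$. If $d(0,\partial_K^P\Phi(x))\ge\eta>0$ for all $x\notin S$, then the inequality in (5) holds for every $x\in X$.*

*Remark 5.* (i) The constant $1/\eta$, which is the familiar one for scalar inequalities [7], cannot be lowered. For $X=Y=\mathbb R$, $K=\mathbb R_+$, $a=b=0$, and $\Phi(x)=\eta x$, condition (4) holds and (5) is an equality.

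(ii) The simplification comes from the bounded slope of $\varphi$. The gradient of the quadratic penalty in [9] is proportional to the distance from its center. That proof must therefore locate both the minimizer and the center within a prescribed radius, which calls for the quantitative form of the Borwein–Preiss principle. Here the bounds on $u^*$ and $v^*$ hold wherever the points $z_k$ lie, and no radius has to be chosen in advance.

(iii) In [9, Remark 8(3)] it is asked whether Theorem I extends to $\ell^p$. Our proof uses the Hilbert structure only in (9). Suppose that $X$ and $Y$ are Banach spaces, with normals taken in $X^*\times Y^*$. Suppose also that there is a constant $C$ such that every vector $s$ of either space has an associated functional $Js$ with

$$\|Js\|=\|s\|,\qquad\|s+t\|^2\le\|s\|^2+2\langle Js,t\rangle+C\|t\|^2\quad\forall t. \tag{10}$$

Combine (10) with the inequality $\beta-\alpha\le(\beta^2-\alpha^2)/(2\alpha)$ for $\alpha>0$. This gives (9) with $J$ applied to $v-b$, $u-x_k$, and $v-y_k$ in the pairings, and with the quadratic terms multiplied by $C$. After the same substitutions in $u^*$, $v^*$, and $\sigma$, the proof is unchanged, so Theorem 3 holds for such $X$ and $Y$. This covers $\ell^p$ for $2\le p<\infty$, where (10) holds with $C=p-1$ [14].

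For $X=\ell^p$ with $1<p<2$, the theorem fails even when $Y=\mathbb R$. The obstruction is the well-known lack of second-order smoothness of these spaces.

*Example 6.* Let $X=\ell^p$ with $1<p<2$ and unit vectors $e_n$. Let $Y=\mathbb R$, $K=\mathbb R_+$, $a=0$, $b=0$, and

$$\Phi(x)=\xi_1^2\exp(-\|x\|^p),\qquad x=(\xi_1,\xi_2,\dots).$$

Then $\Phi$ is continuous and $S=\{x:\xi_1=0\}$. Fix $x\notin S$ and $t>0$. Since $\xi_n\to0$, we have $\|x\pm te_n\|^p\to\|x\|^p+t^p$, and therefore

$$\Phi(x)-\Phi(x\pm te_n)\to D(t):=\Phi(x)\bigl(1-e^{-t^p}\bigr)\qquad(n\to\infty).$$

Suppose that $(x^*,-1)\in N_P(E,(x,\Phi(x)))$. Apply (3) at the two points $(x\pm te_n,\Phi(x\pm te_n))$, add the inequalities, and let $n\to\infty$. We obtain

$$D(t)\le\sigma\bigl(t^2+D(t)^2\bigr)\qquad\forall t>0.$$

This is impossible, because $D(t)/t^p\to\Phi(x)>0$ as $t\downarrow0$ and $p<2$. Thus $\partial_K^P\Phi$ is empty outside $S$, and (4) holds for all $\eta$ and $r$. However, $d(te_1,S)=t$ while $0\le\Phi(te_1)\le t^2$, so there is no local error bound at $0$.
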